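# On the conditioning of absolute value equations associated with M-matrices and H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much worse conditioned than the linear system $(A-I)x=b$ can the absolute value equation (AVE) $Ax-|x|=b$ be? We answer this question when the diagonal entries of $A$ exceed 1 and $\langle A\rangle-I$ is a nonsingular or an irreducible singular M-matrix, where $\langle A\rangle$ is the comparison matrix. Errors are measured in any absolute norm in which $\langle A\rangle-I$ is accretive; suitably weighted $p$-norms always qualify. If $A-I$ is nonsingular, the condition number of the AVE lies between $\|(A-I)^{-1}\|$ and $\frac92\|(A-I)^{-1}\|$. For weighted 1- and $\infty$-norms of this kind, the best factor is 2. For weighted 2-norms of this kind, it lies between 2.28 and $(3+\sqrt5)/2$. The last bound comes from a Weyl-type inequality for nonsymmetric matrices: if $T$ has a nonnegative diagonal and $\langle T\rangle+\langle T\rangle^T$ is positive semidefinite, then adding a nonnegative diagonal matrix to $T$ reduces no singular value by more than the factor $(3+\sqrt5)/2$. We also obtain comparisons for singular $A-I$ and for the generalized Gauss–Seidel iteration.

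*Keywords:* Absolute value equation, H-matrix, Condition number, Error bound, Singular values, Generalized Gauss–Seidel iteration

*2020 MSC:* 65F35, 15A42, 90C33

## 1. Introduction

Given $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the absolute value equation (AVE) asks for a vector $x$ with

$$Ax-|x|=b. \tag{1}$$

A survey can be found in [10]. Our concern is the class in which the diagonal entries of $A$ exceed 1 and $\langle A\rangle-I$ is an M-matrix. If this M-matrix is nonsingular, then (1) is uniquely solvable for every $b$ [9]. The irreducible singular case is studied by Guo [7]. His results show that (1) is then uniquely solvable for every $b$ exactly when $A-I$ is nonsingular, which depends only on the signs of the off-diagonal entries. Thus the system $(A-I)x=b$, which is the form that (1) takes on just one of the $2^n$ orthants, decides whether (1) is well posed. We ask whether it also decides how well conditioned (1) is.

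The condition number of (1) is introduced by Zamani and Hladík [16] as

$$c(A)=\max\{\|X^{-1}\| : A-I\le X\le A+I\}. \tag{2}$$

They show that it is NP-hard to compute in the 1-norm and the $\infty$-norm. They evaluate it in the 2-norm when $A$ is symmetric, and in the $\infty$-norm when $A\pm I$ have nonnegative inverses. For H-matrices they bound it by $\|(\langle A\rangle-I)^{-1}\|_\infty$, in analogy with a bound for linear complementarity problems in [5]. That bound ignores the signs of the entries, and it is infinite on the whole class studied in [7]. The bounds in terms of $\||A^{-1}|\|$ or the smallest singular value of $A$ can also be too large by an arbitrary factor. The statement closest to our question is [16, Proposition 2.15], which asserts that $c(A)=\|(A-I)^{-1}\|_2$ under a diagonal dominance condition. We will see in Example 1 that this equality can fail.

We show that it does hold up to an absolute constant, for the whole class above and in every absolute norm in which $\langle A\rangle-I$ is accretive (Theorem 8). Some condition on the norm is necessary. In the Euclidean case the comparison extends to all singular values (Theorem 7), and a related error bound holds when $A-I$ is singular (Theorem 9). The same method compares the generalized Gauss–Seidel iteration of [6] with the linear Gauss–Seidel iteration (Theorem 10). Finally, unless P = NP, no polynomial-time estimate of $c(A)$ on this class can avoid losing a constant factor (Theorem 11).

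## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are understood entrywise, and $e$ is the vector of ones. Singular values are listed in *increasing* order, $\sigma_1(X)\le\dots\le\sigma_n(X)$. A vector norm is absolute if $\||x|\|=\|x\|$ for all $x$; equivalently, $|x|\le|y|$ implies $\|x\|\le\|y\|$ (see [11]). Matrix norms are the induced ones, except for the Frobenius norm $\|\cdot\|_F$.

The comparison matrix $\langle X\rangle$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. A matrix $sI-B$ with $B\ge0$ is an M-matrix if $s$ is at least the spectral radius of $B$. We use the standard properties of M-matrices in [2]. As in [7], $M_s$ is the set of irreducible singular M-matrices, and $H_s^+$ is the set of matrices with positive diagonal whose comparison matrix is in $M_s$.

Throughout, $T$ is a real $n\times n$ matrix with nonnegative diagonal, $M=\langle T\rangle$, and $D$ is a nonnegative diagonal matrix. When we discuss (1), we take $T=A-I$, so that $M=\langle A\rangle-I$, and we write $f(x)=Ax-|x|$. The function $t-|t|$ has slopes 0 and 2. So for any $x$ and $x'$ there is a $D$ with

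$$f(x)-f(x')=(T+D)(x-x'),\qquad 0\le D\le 2I. \tag{3}$$

**Lemma 1.** *[15, Theorem 3.2] The AVE (1) is uniquely solvable for all $b$ if and only if $T+D$ is nonsingular whenever $0\le D\le2I$.*

**Lemma 2.** *[16, Theorem 2.1 and Proposition 2.3] Under the condition in Lemma 1, $\|x-x'\|\le c(A)\|f(x)-f(x')\|$ for all $x,x'$. The maximum in (2) is attained at a matrix $A-S$ with $S$ diagonal and $|S|=I$.*

Since $f(x)=(A-S)x$ on an orthant, $c(A)$ is the smallest constant in this inequality.

We call an absolute norm *admissible* (for $T$) if $M$ is accretive in it, that is,

$$\|(M+\lambda I)z\|\ge\lambda\|z\|\qquad\text{for all } z \text{ and all }\lambda>0.$$

In other words, the logarithmic norm of $-M$ is nonpositive (see [13]). In this case $M$ has no negative eigenvalue, so it is an M-matrix. Then $R_\lambda=\lambda(M+\lambda I)^{-1}$ satisfies $R_\lambda\ge0$ and $\|R_\lambda\|\le1$. Therefore

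$$w\ge0,\quad (M+\lambda I)w\le z\quad\Longrightarrow\quad\lambda\|w\|\le\|z\|. \tag{4}$$

A weighted $p$-norm is a norm $\|Wx\|_p$, where $W$ is diagonal with positive diagonal entries. The substitution $x\mapsto Wx$ replaces $A$, $T$, $M$ by $WAW^{-1}$, $WTW^{-1}$, $WMW^{-1}$ and leaves $D$ unchanged. So results for weighted $p$-norms need only be proved for $W=I$.

The following facts are standard. They show that every matrix in our class has an admissible weighted $p$-norm for each $p$.

**Lemma 3.**

1. *The $\infty$-norm is admissible if and only if $Me\ge0$, the 1-norm if and only if $M^Te\ge0$, and the 2-norm if and only if $M+M^T$ is positive semidefinite.*
2. *If $M$ is a nonsingular M-matrix or $M\in M_s$, there are $u,v>0$ with $Mu\ge0$ and $M^Tv\ge0$. For any such vectors and $1\le p\le\infty$, the norm $\|W_px\|_p$ with $W_p=\operatorname{diag}(v_i^{1/p}u_i^{1/p-1})$ is admissible.*

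*Proof.* We begin with part 2. Take $u=M^{-1}e$ and $v=M^{-T}e$ in the nonsingular case, and the positive null vectors of $M$ and $M^T$ in the singular case. We have $R_\lambda\ge0$, $R_\lambda u\le u$ and $R_\lambda^Tv\le v$. This settles $p=\infty$. For $p<\infty$, Hölder's inequality gives

$$|(R_\lambda x)_i|^p\le u_i^{p-1}\sum_j(R_\lambda)_{ij}u_j^{1-p}|x_j|^p.$$

Multiplying by $v_iu_i^{1-p}$ and summing over $i$, we get $\|W_pR_\lambda x\|_p\le\|W_px\|_p$.

If $Me\ge0$, then $M$ is an M-matrix and $R_\lambda e\le e$, so the $\infty$-norm is admissible. Conversely, admissibility gives $R_\lambda Me=\lambda(e-R_\lambda e)\ge0$, and we let $\lambda\to\infty$. The 1-norm is handled by transposition. For the 2-norm, use $\|(M+\lambda I)z\|_2^2-\lambda^2\|z\|_2^2=\|Mz\|_2^2+2\lambda z^TMz$. □

We also need the matrix form of Kato's inequality [12].

**Lemma 4.** *If $S$ is diagonal, $|S|=I$ and $Sz=|z|$, then $M|z|\le STz$.*

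*Proof.* We have $(STz)_i\ge t_{ii}|z_i|-\sum_{j\ne i}|t_{ij}||z_j|$ for each $i$. □

In particular, $z^TTz\ge|z|^TM|z|$. So $T+T^T$ is positive semidefinite whenever $M+M^T$ is.

## 3. Conditioning of AVEs associated with M-matrices and H-matrices

By (3), we have to compare $T+D$ with $T$. Given a vector $x$ for which $(T+D)x$ is small, we will construct a vector $y=x+g$ for which $Ty$ is small. The correction $g$ is driven by $Dx$, which may be large. The next lemma shows that this term cancels when $|x|$ and $|g|$ are estimated together.

**Lemma 5.** *Suppose*

$$(T+D)x=r,\qquad Tg=Dx-h,$$

*where each $h_i$ is a nonnegative multiple of $g_i$. Let $y=x+g$ and $w=|x|+|g|$, and let $S$ be diagonal with $|S|=I$ and $Sx=|x|$. Then*

$$Ty=r-h,\qquad Mw\le Sr-|h|,\qquad 2|x|\le|y|+w.$$

*Proof.* The equality is immediate. Lemma 4 gives $M|x|\le Sr-D|x|$ and $M|g|\le D|x|-|h|$, and we add these inequalities. The last assertion follows from $2x=y+(x-g)$. □

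**Theorem 6.** *Suppose $T$ is nonsingular and $\|\cdot\|$ is admissible. Then for every nonnegative diagonal $D$, the matrix $T+D$ is nonsingular and*

$$\|(T+D)^{-1}\|\le\tfrac92\|T^{-1}\|.$$

*For an admissible weighted 1-norm or $\infty$-norm, $\frac92$ can be replaced by 2. In the latter case we even have $\|(T+D)^{-1}r\|\le2\|T^{-1}r\|$ for every $r$.*

*Proof.* Let $\tau=\|T^{-1}\|$ and $\mu=2/(3\tau)$. Fix $x$ and let $r=(T+D)x$. Define $h(g)$ by

$$h(g)_i=\mu\operatorname{sign}(g_i)\min\{|g_i|,|x_i|\}.$$

The map $g\mapsto T^{-1}(Dx-h(g))$ is continuous and bounded, so it has a fixed point $g$ by Brouwer's theorem. Lemma 5 applies with $h=h(g)$. By the choice of $h$,

$$|h|\le\frac\mu2w,\qquad \frac\mu2w-|h|=\frac\mu2\,\big||x|-|g|\big|\le\frac\mu2|y|.$$

Thus $(M+\frac\mu2I)w\le|r|+\frac\mu2|y|$, and (4) gives

$$\|w\|\le\|y\|+\frac2\mu\|r\|. \tag{5}$$

Since $Ty=r-h$, it follows that

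$$\|y\|\le\tau\Big(\|r\|+\frac\mu2\|w\|\Big)\le2\tau\|r\|+\frac13\|y\|.$$

So $\|y\|\le3\tau\|r\|$, and then $\|w\|\le6\tau\|r\|$ by (5). Therefore

$$\|x\|\le\tfrac12(\|y\|+\|w\|)\le\tfrac92\tau\|(T+D)x\|$$

for all $x$, which proves the first assertion.

Now suppose the $\infty$-norm is admissible, so that $Me\ge0$. Given $r$ and $\lambda>0$, let $z=T^{-1}r$ and $q=(T+D+\lambda I)^{-1}Dz$. Choose $i$ with $|q_i|=\|q\|_\infty$. Then $(M|q|)_i\ge0$, and Lemma 4 gives $(d_{ii}+\lambda)|q_i|\le d_{ii}|z_i|$. Hence $\|q\|_\infty\le\|z\|_\infty$. Letting $\lambda\to0$ and using

$$(T+D)^{-1}r=z-(T+D)^{-1}Dz,$$

we get $\|(T+D)^{-1}r\|_\infty\le2\|z\|_\infty$. The result for the 1-norm follows by transposition. □

If $T$ is symmetric positive semidefinite, then $\sigma_j(T+D)\ge\sigma_j(T)$ for all $j$ by Weyl's monotonicity theorem. The next result shows that symmetry can be traded for a condition on the comparison matrix, at the cost of an absolute constant. Neither $T$ nor $M$ has to be nonsingular.

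**Theorem 7.** *Suppose $M+M^T$ is positive semidefinite. Then for every nonnegative diagonal $D$,*

$$\sigma_j(T)\le\frac{3+\sqrt5}{2}\,\sigma_j(T+D),\qquad j=1,\dots,n.$$

*Proof.* In the spirit of Burkholder's method for martingale inequalities [4], we reduce the result to a scalar inequality. Let $\kappa=(3+\sqrt5)/2$ and $\mu=2\kappa-1$, so that $\kappa^2=3\kappa-1=\mu(\kappa-1)$. For $\xi\ge0$ and real $\zeta,\rho$, let

$$\Phi=\kappa^2(\xi+\zeta)^2-(\rho-\mu\zeta)^2+2\kappa(\rho^2-\xi^2)-2\kappa(\xi+|\zeta|)(\rho-\mu|\zeta|).$$

Comparing coefficients, we find that

$$\Phi=\begin{cases}\mu^{-1}(\mu\rho-\kappa\xi+\kappa^2\zeta)^2,&\text{if }\zeta\le0,\\[2pt] \mu^{-1}\big(\mu\rho-\kappa\xi+(\kappa-1)\zeta\big)^2+4\kappa\zeta\big((\kappa+1)\xi+\zeta\big),&\text{if }\zeta\ge0.\end{cases}$$

Thus $\Phi\ge0$.

The matrix $T+\mu I$ is nonsingular since $T+T^T$ is positive semidefinite. For any $x$, let $r=(T+D)x$ and $g=(T+\mu I)^{-1}Dx$. Lemma 5 applies with $h=\mu g$, and now $y=x+g$ depends linearly on $x$. Take $\xi=|x_i|$, $\zeta=(Sg)_i$ and $\rho=(Sr)_i$. Then

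$$\xi+\zeta=(Sy)_i,\qquad\rho-\mu\zeta=(STy)_i,\qquad\xi+|\zeta|=w_i,\qquad\rho-\mu|\zeta|\ge(Mw)_i.$$

Summing the inequalities $\Phi\ge0$ over $i$, we get

$$\kappa^2\|y\|_2^2-\|Ty\|_2^2+2\kappa\big(\|r\|_2^2-\|x\|_2^2\big)\ge2\kappa\,w^TMw\ge0. \tag{6}$$

Suppose $\sigma_j(T+D)<1$. Then there is a subspace $V$ of dimension $j$ such that $\|r\|_2<\|x\|_2$ for all nonzero $x\in V$. For these $x$ we have $\|Ty\|_2<\kappa\|y\|_2$ by (6), and in particular $y\ne0$. So the map $x\mapsto y$ takes $V$ onto a subspace of dimension $j$, and $\sigma_j(T)<\kappa$ by the Courant–Fischer theorem. To finish the proof, apply this to $T/t$ and $D/t$ for every $t>\sigma_j(T+D)$. □

We can now answer the question raised in Section 1. By Lemma 3, the answer applies in suitably weighted $p$-norms to every $A$ with $A-I\in H_s^+$, and also when $A-I$ has a positive diagonal and its comparison matrix is a nonsingular M-matrix.

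**Theorem 8.** *Suppose the diagonal entries of $A$ are at least 1, $A-I$ is nonsingular, and $\|\cdot\|$ is admissible for $A-I$. Let $\gamma=2$ for a weighted 1-norm or $\infty$-norm, $\gamma=(3+\sqrt5)/2$ for a weighted 2-norm, and $\gamma=9/2$ otherwise. Then (1) has a unique solution $x^*$ for every $b$, and*

$$\|(A-I)^{-1}\|\le c(A)\le\gamma\|(A-I)^{-1}\|. \tag{7}$$

*Moreover, the following statements hold.*

1. *For every $x$, $\|x-x^*\|\le\gamma\|(A-I)^{-1}\|\,\|f(x)-b\|$. For a weighted $\infty$-norm, we also have $\|x-x^*\|\le2\|(A-I)^{-1}(f(x)-b)\|$.*
2. *If $B$ is any matrix with $\gamma\|(A-I)^{-1}\|\,\|B\|<1$, then $(A+B)x-|x|=b$ has a unique solution for every $b$.*
3. *If the norm is the 2-norm and $b$ is Gaussian with any mean and covariance $I$, then $\sum_i\operatorname{Var}(x_i^*)\le\gamma^2\|(A-I)^{-1}\|_F^2$.*

*Proof.* Unique solvability, (7) and part 1 follow from Lemma 1, (3), and Theorems 6 and 7. In part 2, we have $\|(T+D)^{-1}B\|<1$ for $0\le D\le2I$, so Lemma 1 applies to $A+B$.

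For part 3, the map $b\mapsto x^*$ is Lipschitz and piecewise linear, and almost everywhere its Jacobian has the form $(T+D)^{-1}$. By Theorem 7, $\|(T+D)^{-1}\|_F\le\gamma\|T^{-1}\|_F$. The Gaussian Poincaré inequality states that $\operatorname{Var}\phi(b)\le\mathbb{E}\|\nabla\phi(b)\|_2^2$ for Lipschitz $\phi$ (see [3]). We apply it to each component of $x^*$ and add the results. □

Note that $\|(A-I)^{-1}\|_F^2$ is the total variance of the solution of the linear system. So the comparison holds for random errors in $b$ as well as for the worst ones.

**Example 1.** Let $P$ be the $n\times n$ matrix with ones on the subdiagonal, $-1$ in position $(1,n)$, and zeros elsewhere. Let $A=2I-P$. Then $A-I\in H_s^+$, and all $p$-norms are admissible. Since $P$ is orthogonal and $P^n=-I$, we have

$$\|(A-I)^{-1}\|_\infty=\frac n2,\qquad\|(A-I)^{-1}\|_2=\frac1{2\sin(\pi/(2n))}.$$

By (7), $c(A)$ is of order $n$ in both norms. The bound through $(\langle A\rangle-I)^{-1}$ is not available, and the bounds in [16, Propositions 2.6 and 2.13] are

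$$\frac{\|A^{-1}\|_\infty}{1-\||A^{-1}|\|_\infty}=\frac{2^n-1}2,\qquad\frac1{\sigma_1(A)-1}\sim\frac{n^2}{\pi^2}.$$

For $n=3$ we have $\|(A-I)^{-1}\|_2=1$. But $A-I+\operatorname{diag}(0,0,2)$ maps $(1,3,1)^T$ to $(2,2,0)^T$, so $c(A)\ge\sqrt{11/8}$ in the 2-norm. By continuity, the first inequality in (7) remains strict for $A+\varepsilon I$ with small $\varepsilon>0$. This matrix satisfies the hypothesis $|a_{ii}|-\frac12\sum_{j\ne i}(|a_{ij}|+|a_{ji}|)>1$ of [16, Proposition 2.15], so the equality asserted there does not hold in general.

The next example shows that $\gamma=2$ is the best constant for the 1-norm and the $\infty$-norm, and that the best constant for the 2-norm is larger than 2.28.

**Example 2.** For $\eta>0$, let

$$T=\begin{bmatrix}\eta^2&-\eta^2\\ \eta&\eta\end{bmatrix},\qquad D=\operatorname{diag}(0,2).$$

Then $T\in H_s^+$, $Me=0$, and

$$\frac{\|(T+D)^{-1}\|_\infty}{\|T^{-1}\|_\infty}=\frac{2+\eta+\eta^2}{(1+\eta)^2}\to2\qquad\text{as }\eta\to0.$$

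For the 1-norm we take the transpose.

For the 2-norm, let $P$ be as in Example 1 with $n=3$. Let $W=\operatorname{diag}(1,1,\eta)$, $T=\eta^3W^{-1}(I-P)W^{-1}$ and $D=\operatorname{diag}(0,0,2)$. Then $T\in H_s^+$ and $M+M^T$ is positive semidefinite. As $\eta\to0$,

$$\eta^3T^{-1}\to\frac12\begin{bmatrix}1&-1&0\\1&1&0\\0&0&0\end{bmatrix},\qquad\eta^3(T+D)^{-1}\to\begin{bmatrix}1&0&0\\1&1&0\\0&0&0\end{bmatrix}.$$

So $\|(T+D)^{-1}\|_2/\|T^{-1}\|_2$ tends to $(1+\sqrt5)/\sqrt2=2.288\ldots$.

Admissibility cannot be replaced by either of two natural weaker assumptions.

**Example 3.** Consider

$$T_1=\begin{bmatrix}1&-a&a^2\\0&1&-a\\0&0&1\end{bmatrix},\qquad T_2=\begin{bmatrix}a^{-2}&a^{-1}\\-a^{-1}&a^{-2}\end{bmatrix},$$

and let $a\to\infty$ with the norm fixed. Both inverses have norm of order $a$. After 2 is added to the second diagonal entry, both inverses have norm of order $a^2$. The first matrix shows that it is not enough for $M$ to be a nonsingular M-matrix, if the norm is unrelated to $M$. The second shows that, in the 2-norm, it is not enough for $T+T^T$ to be positive definite. So (7) does not extend, with any constant, to the monotone AVEs studied in [14].

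We now turn to singular $A-I$, for which $c(A)$ is infinite. The error is then controlled by the residual together with its own component in the null space of $A-I$, just as it is for the linear system.

**Theorem 9.** *Suppose $T=A-I\ne0$ has a nonnegative diagonal and $M+M^T$ is positive semidefinite. Let $Z$ be the orthogonal projector onto the null space of $T$, and let $\sigma$ be the smallest positive singular value of $T$. If $x^*$ is a solution of (1), then for every $\hat x$,*

$$\|\hat x-x^*\|_2\le2\|Z(\hat x-x^*)\|_2+\frac7\sigma\|f(\hat x)-b\|_2.$$

*Proof.* Let $x=\hat x-x^*$ and $r=f(\hat x)-b$. By (3), $(T+D)x=r$ for some $D$. Let $\mu=\sigma/\sqrt3$.

Since $T+T^T$ is positive semidefinite, $Tz=0$ implies $T^Tz=0$. Thus $TZ=ZT=0$. We also have $\|(T+\mu I)z\|_2^2\ge\|Tz\|_2^2+\mu^2\|z\|_2^2$ for all $z$. It follows that

$$\mu(T+\mu I)^{-1}Z=Z,\qquad\|\mu(T+\mu I)^{-1}(I-Z)\|_2\le\frac{\mu}{\sqrt{\mu^2+\sigma^2}}=\frac12.$$

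We apply Lemma 5 with $g=(T+\mu I)^{-1}Dx$ and $h=\mu g$. Then $(T+\mu I)y=r+\mu x$, so

$$\|y\|_2\le\|Zx\|_2+\tfrac12\|x\|_2+\|r\|_2/\mu.$$

Also $(M+\mu I)w\le|r|+\mu|x|$, so $\|w\|_2\le\|x\|_2+\|r\|_2/\mu$ by (4). Now $2\|x\|_2\le\|y\|_2+\|w\|_2$ gives $\|x\|_2\le2\|Zx\|_2+4\|r\|_2/\mu$, and $4\sqrt3<7$. □

If $A-I\in H_s^+$ is singular, then $A=\Delta\langle A\rangle\Delta$ for a diagonal $\Delta$ with $|\Delta|=I$ [7, Lemma 11]. Let $u,v>0$ be null vectors of $M$ and $M^T$ with $v^Tu=1$. Theorem 9 applies after the scaling $W_2$ in Lemma 3, and the first term of the bound becomes $2|v^T\Delta(\hat x-x^*)|$. So a single linear functional, which does not depend on $b$, accounts for the ill-conditioning of (1) beyond that measured by $\sigma_2(W_2TW_2^{-1})$.

The cancellation in Lemma 5 also applies to iterations. Write $A-I=\Lambda-E-F$, with $\Lambda$ diagonal, $E$ strictly lower triangular and $F$ strictly upper triangular. When $\Lambda$ has a positive diagonal, the generalized Gauss–Seidel iteration (GGS) of [6] is well defined and reads

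$$(\Lambda+I-E)x^{(k)}-|x^{(k)}|=Fx^{(k-1)}+b,\qquad k=1,2,\ldots.$$

The rates obtained for it in [7] involve only $|E|$ and $|F|$, and require a solution with a negative component. The next estimate takes the signs into account and holds for every solution. Let

$$G=(\Lambda-E)^{-1}F,\qquad\hat G=(\Lambda-|E|)^{-1}|F|$$

be the linear Gauss–Seidel matrices of $T$ and $M$.

**Theorem 10.** *Suppose the diagonal entries of $A$ exceed 1 and $Mu\ge0$ for some $u>0$. Let $\|z\|_u=\max_i|z_i|/u_i$. If $x^*$ is a solution of (1), then the GGS iterates satisfy*

$$|x^{(k)}-x^*|\le\tfrac12\Big(\big|G^k(x^{(0)}-x^*)\big|+\hat G^k\big|x^{(0)}-x^*\big|\Big). \tag{8}$$

*Let $q_k$ be the smallest number such that $\|x^{(k)}-x^*\|_u\le q_k\|x^{(0)}-x^*\|_u$ for all $x^{(0)}$ and $x^*$, where $b=f(x^*)$. Then*

$$\|G^k\|_u\le q_k\le\tfrac12\big(1+\|G^k\|_u\big).$$

*Proof.* Let $z^{(k)}=x^{(k)}-x^*$ and $g^{(k)}=G^kz^{(0)}-z^{(k)}$. As in (3), there are nonnegative diagonal matrices $D_k$ with

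$$(\Lambda-E)z^{(k)}=Fz^{(k-1)}-D_kz^{(k)},\qquad(\Lambda-E)g^{(k)}=Fg^{(k-1)}+D_kz^{(k)}.$$

Let $w^{(k)}=|z^{(k)}|+|g^{(k)}|$. We apply Lemma 4 for the matrix $\Lambda-E$ to both equations and add the results. This gives $(\Lambda-|E|)w^{(k)}\le|F|w^{(k-1)}$. Since $(\Lambda-|E|)^{-1}\ge0$ and $g^{(0)}=0$, we get $w^{(k)}\le\hat G^k|z^{(0)}|$. Then (8) follows from $2|z^{(k)}|\le|G^kz^{(0)}|+w^{(k)}$.

From $Mu\ge0$ we have $\hat Gu\le u$, so (8) gives the upper bound for $q_k$. We also have $|z^{(k)}|\le w^{(k)}\le\|z^{(0)}\|_uu$. For any given $z^{(0)}\ne0$, choose $x^*=2\|z^{(0)}\|_uu$. Then all iterates are positive, so $z^{(k)}=G^kz^{(0)}$. This gives the lower bound. □

For example, if $\|G^k\|_u\le\frac12$, then every $3k$ sweeps of GGS at least halve the error, for every $b$ and every initial vector.

It remains to see whether some other efficient method could compute $c(A)$ exactly on this class. The next result shows that it cannot, unless P = NP. It includes the NP-hardness for the 2-norm conjectured in [16]. The encoding of cuts by an incidence matrix is taken from [1].

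**Theorem 11.** *Let the norm be the 2-norm or the $\infty$-norm. There is a constant $\delta>0$ such that it is NP-hard to approximate $c(A)$ within the factor $1+\delta$, even for rational $A$ such that $A-I\in H_s^+$ is nonsingular and the norm is admissible.*

*Proof.* Take a graph with $m$ edges and no loops or isolated vertices. Let $d$ be its vector of degrees and $K$ the size of a maximum cut, so that $m/2\le K\le m$. It is NP-hard to approximate $K$ within some constant factor greater than 1 [8].

Replace each edge by two opposite arcs, and let $B$ be the vertex–arc incidence matrix, with 1 at the tail and $-1$ at the head. The maximum of $s^TBt$ over $0\le s\le e$, $0\le t\le e$ is attained at 0–1 vectors, and therefore equals $K$. Let

$$L=\begin{bmatrix}4m&-2d^T&0\\0&2\operatorname{diag}(d)&-B\\-2e&0&2I\end{bmatrix}.$$

The matrix $\langle L\rangle$ is irreducible and has zero row and column sums. So $L\in H_s^+$, and both norms are admissible for $L$.

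For a nonnegative diagonal matrix $D'=\operatorname{diag}(\alpha,D_1,D_2)$, partitioned like $L$, let

$$s_i=\frac{2d_i}{2d_i+(D_1)_{ii}},\qquad t_j=\frac2{2+(D_2)_{jj}}.$$

Eliminating the last two blocks of $L+D'$ leaves the Schur complement $4m+\alpha-s^TBt\ge4m-K>0$. Thus $X=(L+D')^{-1}$ exists and

$$X_{11}=\frac1{4m+\alpha-s^TBt}.$$

Back substitution shows that $|X_{i1}|\le X_{11}$ for all $i$. By Theorem 6, $\|X\|\le\beta$, where $\beta=\frac92\sum_{i,j}|(L^{-1})_{ij}|$.

Let $0<\eta<1$ and $W=\operatorname{diag}(1,\eta,\dots,\eta)$. We define $A=I+T$ as follows.

- For the 2-norm, let $\ell=3$ and $T=\eta^3W^{-1}LW^{-1}$. Then $\eta^\ell(T+D)^{-1}=WXW$ with $D'=\eta^{-3}WDW$.
- For the $\infty$-norm, let $\ell=2$ and $T=\eta^2W^{-1}L$. Then $\eta^\ell(T+D)^{-1}=XW$ with $D'=\eta^{-2}WD$.

In both cases $T\in H_s^+$ is nonsingular and the norm is admissible. Moreover, $\eta^\ell\|(T+D)^{-1}\|$ differs from $X_{11}$ by at most $2\eta\beta$, and $D'$ agrees with $D/\eta$ except in the first entry.

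Take a 0–1 pair that maximizes $s^TBt$. Let the diagonal entries of $D$ be 2 at the zeros of this pair, and 0 elsewhere. Since $B$ has $4m$ nonzero entries, the resulting $s$ and $t$ satisfy $s^TBt\ge K-4m^2\eta$. Therefore

$$\frac1{4m-K+4m^2\eta}-2\eta\beta\le\eta^\ell c(A)\le\frac1{4m-K}+2\eta\beta.$$

For a small rational $\delta$, choose $\eta=\delta/(m(\beta+1))$. Then $A$ can be constructed in polynomial time, and $\eta^\ell c(A)(4m-K)=1+O(\delta)$ with an absolute implied constant. An approximation of $c(A)$ within $1+\delta$ thus determines $K$ with error $O(\delta m)=O(\delta K)$. This is NP-hard when $\delta$ is small enough. □

Two constants are left undetermined. By Example 2, the best constant in Theorem 7 lies between $2.288\ldots$ and $2.618\ldots$, and the best constant in Theorem 6 for all admissible norms lies between $2.288\ldots$ and $4.5$. We do not know the exact value of either.
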